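# Evacuation Completion Time with One Route per Source Is NP-Hard to Approximate Within Any Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the evacuation game EGRES of Islam et al., every source picks one route to safety and a departure schedule. We study the earliest deadline that such a plan can meet in a directed network. To our knowledge, the best previous inapproximability factor was $3/2-\varepsilon$. We prove that approximation within every constant factor is NP-hard. This holds on acyclic networks with one safe node, unit travel times, equal capacities and equal populations, even if vehicles may pause. When pauses are forbidden, as in EGRES, and zero travel times are allowed, we prove NP-hardness within $\Omega(\log\log n/\log\log\log n)$ on $n$ nodes. We also compare single-route plans with a natural benchmark: the larger of the optimal time with split routes and the ratio of largest population to smallest capacity. With $N$ sources, the worst-case loss is $\Theta(\log\log N/\log\log\log N)$, provided that pauses are allowed or capacities are at least logarithmic in the network size and population. The upper bound in this last result is non-constructive.

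## I. Introduction

An evacuation has a deadline, set by a storm's landfall or a fire's advance. It also needs instructions that people can follow, so planners usually give each neighborhood a single route. A basic algorithmic question is how tight a deadline can be met under this restriction.

Islam et al. [1] model this setting as the *Evacuation Game: Routing and Scheduling* (EGRES). They prove that an equilibrium that evacuates everyone exists, and they compute one among confluent routes. Both results assume a deadline long enough to empty the sources one at a time. The existence proof works for any feasible deadline. We ask whether efficient computation is possible when the deadline is a constant multiple of the shortest feasible one.

There is good reason to expect so. All evacuees effectively share one destination, and single-destination flows can be rounded to single routes with a constant loss in both congestion and *average* travel time [5]–[7]. We show that the last arrival behaves differently. Throughout, $\lambda(x)=\log\log x/\log\log\log x$ for large $x$.

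Our **first** result is that the completion time is NP-hard to approximate within any constant. The instances are acyclic, with unit travel times, equal capacities and equal populations. Hardness persists if the algorithm may let vehicles pause and may multiply all capacities by a constant. The factor grows to $\Omega(\lambda(n)^{1/4})$ unless NP has quasi-polynomial-time algorithms.

Our **second** result is unconditional. Single routes can be slower than split routes by a factor $\Omega(\lambda(N))$, even when every road is wide enough for any one source. We prove a matching existential upper bound when pauses are allowed or capacities are at least logarithmic.

Our **third** result is NP-hardness within $\Omega(\lambda(n))$ for EGRES itself, where vehicles cannot pause. This reduction uses unit capacities, travel times in $\{0,1\}$, and networks with cycles.

The difficulty in all three lower bounds is that a player can escape a crowded road by an exit meant for someone else. Such an escape adds only a small delay. Our networks force a single route to accumulate many of these delays, although all the intended routes are short.

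## II. Related Works

If evacuees from one source may use different routes, the quickest evacuation is computable in polynomial time [4]. For one route per source and a single sink, Golin, Khodabande and Qin [3] proved hardness within $3/2-\varepsilon$. This is the closest earlier result. The logarithmic hardness results in [2], [3] concern *confluent* routes, which must stay together once they meet. They rely on this forced merging and do not apply to unrestricted routes.

Dinitz, Garg and Goemans [5] round a single-sink flow to single paths, adding at most the largest demand to the load of each edge. Skutella [6] and Kumar and Swamy [7] also control the total cost, and hence the average path length. Corollary 2 shows that no such theorem holds for the maximum path length. Bhaskar et al. [8] obtain nearly logarithmic hardness, under a quasi-polynomial assumption, for the longest of several *exactly disjoint* paths. In our setting routes may share edges, so a reduction must withstand large congestion.

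We use several known devices. Nested intervals that force congestion come from work on machine scheduling and on routing with many destinations, notably by Chuzhoy and Naor [9]; see also [10]. There, prescribed destinations rule out early exits. Replacing crossings by instances of the two disjoint paths problem is due to Guruswami et al. [11] and is also used in [3], [12]. Rainbow-colorable hypergraphs were developed as a source of hardness by Guruswami and Lee [15]. The new ingredients in our lower bounds are two recursions that let travel time take over the role of prescribed destinations.

## III. Problem Formulation

**Definition 1.** An *evacuation network* is a directed graph with $n$ nodes. Each edge $e$ has an integer capacity $c_e\ge1$ and an integer travel time $\tau_e\ge0$. There are $N$ sources, with populations $d_1,\dots,d_N$ of total $M$, and a set of safe nodes. Every source can reach a safe node.

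**Definition 2** (EGRES [1]). Each source is a player. A player chooses one simple path to a safe node, and a departure timestep in $\{0,1,\dots\}$ for each of its evacuees. Evacuees do not pause after departing. An outcome is *feasible* if at most $c_e$ evacuees enter each edge $e$ in each timestep. Its *completion time* is the last arrival time.

Given a deadline $T_{max}$, a player pays the sum of its evacuees' arrival times. It pays a prohibitive penalty instead if an edge of its route is overloaded or one of its evacuees is late. We call an outcome *safe* if nobody pays the penalty.

**Definition 3.** Let $T^*$ be the least completion time of a feasible outcome. Let $T_{wait}$ be the optimum when evacuees may pause at nodes. Let $T_{split}$ be the optimum when, in addition, every evacuee may have its own route. Thus $T_{split}\le T_{wait}\le T^*$. The *benchmark* is
$$\beta=\max\{1,\ T_{split},\ d_{\max}/c_{\min}\}.$$

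**Example 1.** Join one source with a large population $d$ to a safe node by $k$ short disjoint paths of capacity one. Then $T_{split}\approx d/k$ and $T^*\approx d$. The last term of $\beta$ accounts for this obvious loss. With equal capacities and positive travel times, $\beta\le T_{wait}$.

We repeatedly use the following observation. In a plan with completion time $T$, every route has travel time at most $T$, and at most $c_e(T+1)$ evacuees use edge $e$. The latter bound improves to $c_eT$ if all edges into safe nodes have positive travel time, as in all our constructions.

If $T_{max}\ge T^*$, a safe outcome of minimum total cost is an equilibrium, by the proof of [1, Theorem 1]. This leads to two problems.

**Problem 1.** How well can $T^*$ be approximated? In particular, how much slack must $T_{max}$ have before a safe equilibrium can be found efficiently?

**Problem 2.** How large can $T^*/\beta$ and $T_{wait}/\beta$ be?

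## IV. Theoretical Analysis of Completion Time

Each construction has designated long edges, called *ramps*, which dominate the travel time.

### A. Hardness Within Every Constant Factor

**Theorem 1.** *Fix integers $\rho,c\ge1$. Consider acyclic networks with one safe node, unit travel times, all capacities equal to $c$, and equal populations. Given such a network and an integer $T$, it is NP-hard to distinguish the following cases:*

1. *$T^*\le T$, using routes that share only the safe node.*
2. *$T_{wait}>\rho T$, even after all capacities are multiplied by $\rho$.*

*Moreover, for some $\varepsilon>0$, neither $T^*$ nor $T_{wait}$ has a polynomial-time $\varepsilon\lambda(n)^{1/4}$-approximation on these networks, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.*

A hypergraph is *$q$-colorable* if some $q$-coloring of its vertices leaves no edge monochromatic. It is *rainbow $q$-colorable* if some $q$-coloring puts all $q$ colors in every edge.

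We use the following result of Guruswami, Håstad and Sudan [14]. For every constant $q$, it is NP-hard to distinguish 2-colorable 4-uniform hypergraphs from those that are not $q$-colorable. Under quasi-polynomial-time reductions, the same holds for $q$ up to $\Omega(\lambda(h))$, where $h$ is the number of vertices.

**Lemma 1.** *Let $q=2^s$. From a 4-uniform hypergraph $F_1$ on $h$ vertices, one can construct in time $h^{O(q^2)}$ a $q^2$-uniform hypergraph $F$ with the following properties. If $F_1$ is 2-colorable, then $F$ is rainbow $q$-colorable. If $F_1$ is not $q$-colorable, then neither is $F$.*

*Proof.* Let $U$ be the vertex set of $F_1$. Define $F_{k+1}$ on $U\times U^k$. Its edges are the sets $\bigcup_{v\in e}\{v\}\times e_v$, where $e$ is an edge of $F_1$ and each $e_v$ is an edge of $F_k$. Put $F=F_s$.

Apply a proper 2-coloring of $F_1$ to each coordinate. By induction, every edge of $F_k$ contains all $2^k$ color patterns.

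Now suppose that neither $F_1$ nor $F_k$ is $q$-colorable, and color $U\times U^k$ with $q$ colors. Each fiber $\{v\}\times U^k$ contains a monochromatic set $\{v\}\times e_v$. Give $v$ its color. Some edge $e$ of $F_1$ is then monochromatic, which yields a monochromatic edge of $F_{k+1}$. ∎

Fix such an $F$, with vertex set $V$, and assume $q\ge4$.

A *module* is an acyclic graph with sources, *outlets*, and some edges marked as ramps. Outlets have no outgoing edges, and each has a *rank* in $\{1,\dots,q\}$. A *routing* gives each source a path to an outlet.

- A routing is *perfect* if its paths are node-disjoint and each path ending at rank $r$ has at most $r$ ramps.
- A routing is *light* if every edge lies on fewer than $q$ paths.
- The *profile* $R(r)$ of a routing is the largest number of ramps on a path ending at rank $r$. Its *score* is $\sum_rR(r)$.

The module $\mathcal M_0$ consists of $q$ disjoint source-to-outlet edges, one for each rank. It has no ramps.

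The module $\mathcal M_{k+1}$ is built from disjoint copies of $\mathcal M_k$, each with a *type* $r\in\{1,\dots,q\}$. In a copy of type $r$, outlets of ranks other than $r$ remain outlets and keep their ranks. The rank-$r$ outlets cease to be outlets and are extended as follows.

**Shift copies.** For each $r<q$, take one copy of type $r$. Join each of its rank-$r$ outlets by a ramp to its own new outlet of rank $r+1$.

**Road copies.** Each $v\in V$ has a *road*, which we regard as an interval of rank $q+1$. For $r=q,q-1,\dots,1$, consider every edge $e$ of $F$ and every choice of one rank-$(r+1)$ interval on each road $v\in e$. Take a copy of type $r$ for this choice. For each rank-$r$ outlet $o$ of the copy and each of the $q^2$ chosen intervals, create a new rank-$r$ interval inside the chosen one. Join $o$ to the first node of the new interval. Join its last node to a new outlet of rank $r$.

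Finally, lay out each road as a directed path. An interval consists of its own first node, then its child intervals in any order, then its own last node. None of the edges added for road copies is a ramp.

In every routing of $\mathcal M_k$, some path ends at each rank $r$. This follows by induction, using a shift copy whose type is not $r$. Hence profiles are well defined.

**Lemma 2.** *If $F$ is rainbow $q$-colorable, then $\mathcal M_k$ has a perfect routing. If $F$ is not $q$-colorable, then every light routing of $\mathcal M_k$ has score at least $k$.*

*Proof.* Both claims hold for $k=0$. We pass from $k$ to $k+1$.

Let $\chi:V\to\{1,\dots,q\}$ be a rainbow coloring. Use a perfect routing in every copy. In a shift copy, an extended path gains one ramp and one rank. In a road copy of type $r$ built on $e$, choose $v\in e$ with $\chi(v)=r$. Extend each path at a rank-$r$ outlet through its own interval on road $v$, to that interval's outlet. Only intervals of rank $\chi(v)$ are chosen on road $v$, and these are disjoint. The resulting routing is perfect.

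Now let $F$ not be $q$-colorable. Suppose that a light routing of $\mathcal M_{k+1}$ has profile $R$ and score at most $k$. It induces a light routing in every copy. If a copy has type $r$ and induced profile $R'$, then $R'(r')\le R(r')$ for all $r'\ne r$. By induction,
$$R'(r)\ \ge\ k-\sum_{r'\ne r}R'(r')\ \ge\ k-\sum_{r'\ne r}R(r')\ \ge\ R(r).\tag{1}$$
Applying (1) to the shift copies gives
$$R(1)<R(2)<\dots<R(q).\tag{2}$$

Consider a road copy of type $r$. By (1), one of its paths enters a rank-$r$ interval having already used at least $R(r)$ ramps. Every exit before the last node of that interval leads to an outlet of smaller rank. By (2), the path takes none of these exits. So it traverses the whole interval.

Call each road *full*. Call a rank-$r$ interval *full* if its parent is full and it is traversed entirely by a path from the copy that created it. Let $V_r$ be the set of vertices whose roads contain a full rank-$r$ interval. Then
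$$V=V_{q+1}\supseteq V_q\supseteq\dots\supseteq V_1.$$
The edge of a full rank-1 interval would lie on $q$ paths from different copies. Since the routing is light, $V_1=\emptyset$.

Suppose that an edge $e$ of $F$ lies in $V_{r+1}$. Choose a full rank-$(r+1)$ interval on each of its roads. The copy built for this choice makes some rank-$r$ interval full, so $e$ meets $V_r$. Thus none of the $q$ sets $V_{r+1}\setminus V_r$ contains an edge. These sets partition $V$, so $F$ is $q$-colorable, a contradiction. ∎

*Proof of Theorem 1.* We first bound the number $\nu_k$ of nodes of $\mathcal M_k$. Let $w=\max\{\nu_k,|V|,q^2\}$, and let $\xi_r$ be the number of rank-$r$ intervals created when building $\mathcal M_{k+1}$. Then $\xi_{q+1}\le w$ and $\xi_r\le \xi_{r+1}^{q^2}w^2$. Hence $\nu_{k+1}\le w^{O((q^2+2)^q)}$, and
$$\log\nu_{q^3}\le 2^{O(q^4\log q)}\log h.\tag{3}$$

Join all outlets of $\mathcal M_{q^3}$ to one safe node. Replace every ramp by a path of $\Lambda=\nu_{q^3}$ edges. Give all edges travel time one and capacity $c$, and every source $cq\Lambda$ evacuees. Put $T=3q\Lambda$.

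If $F_1$ is 2-colorable, use a perfect routing and release $c$ evacuees per source in each timestep. Departures last $q\Lambda$ timesteps, and travel takes at most $(q+1)\Lambda$. Hence $T^*\le T$.

If $F_1$ is not $q$-colorable, consider any choice of routes. By Lemma 2, either $q$ routes share an edge, or the score is at least $q^3$ and some route has at least $q^2$ ramps. Both cases give completion time at least $q^2\Lambda$. With capacities multiplied by $\rho$, the bound is $q^2\Lambda/\rho$. A constant $q>3\rho^2$ proves the first statement, since (3) then gives polynomial size.

For the second statement, let $q$ be the largest power of two with $q^4\log q\le\log\log h$. By (3), the reduction takes time $2^{(\log h)^{O(1)}}$. Its gap is $q/3=\Omega(\lambda(n)^{1/4})$. ∎

**Corollary 1.** *Unless $\mathrm P=\mathrm{NP}$, there is no constant $\rho$ for which a polynomial-time algorithm finds a safe equilibrium, or any safe outcome, in every EGRES instance with $T_{max}\ge\rho T^*$.*

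*Proof.* We may take $\rho$ to be an integer. Run the algorithm, within its time bound, on the instance of Theorem 1 with $T_{max}=\rho T$. It returns a safe outcome exactly in the first case. All numbers are polynomially bounded, so this can be checked. ∎

### B. The Price of Single Routes

**Theorem 2.**

1. *For every large $N$, there is an acyclic network with at most $N$ sources, one safe node, positive travel times, equal populations and equal capacities $c\ge\log_2(nM)$, in which $T^*\ge T_{wait}=\Omega(\lambda(N))\,\beta$.*
2. *Every network with at most $N$ sources and positive travel times satisfies $T_{wait}=O(\lambda(N))\,\beta$. If also $c_{\min}\ge\log_2(nM)$, then $T^*=O(\lambda(N))\,\beta$.*

Part 2 is proved in the Appendix. Part 1 needs a smaller construction than that of Section IV-A.

**The layout.** Fix integers $K>q\ge2$ and put $P=qK$. We define nested objects of levels $j=q,q-1,\dots,1$.

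- A level-$j$ *segment* is either *bare* or contains $P$ consecutive level-$(j+1)$ zones.
- A level-$j$ *group* consists of $q$ consecutive level-$j$ segments.
- A level-$j$ *zone* is a sequence of *stages*, each a sequence of level-$j$ groups. There is one stage if $j=q$, and there are $K$ stages otherwise. The segments of the last stage are bare, and those of the other stages are not.
- Stage 1 has $q^2$ groups. Stage $k+1$ has one group for each level-$(j+1)$ group inside stage $k$, called the *successor* of that group.

The layout is a single level-1 zone.

Every segment has its own *first node* and *last node*. Every group has a *hub*, with edges to the first nodes of its $q$ segments. The hubs of all stage-1 groups, at all levels, are the sources. From the last node of a level-$j$ segment, a *level-$j$ ramp* leads to the hub of the successor of its group. If $j=1$, the ramp leads to the safe node instead.

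A zone contains the nodes of all groups and segments nested in it. The only ramps that leave a level-$j$ zone are therefore its level-$j$ ramps.

To complete the *road network*, list all first and last nodes in layout order, like opening and closing brackets. Join consecutive nodes by edges, forming the *road*. The network is acyclic, since every ramp leads to a later stage or to the safe node.

**Size.** Let $x_j$ count the segments of all levels in a level-$j$ zone, and put $b=q^2K$. Then $x_q=q^3\le b$. For $j<q$, let $X=\max\{b,x_{j+1}\}$. A level-$j$ group contains at most $b$ zones of level $j+1$. Hence it contains at most $bX$ groups of level $j+1$ and at most $2bX$ segments. Therefore
$$x_j\le Kq^2(bX)^{K-1}\cdot2bX\le X^{2K+2},$$
and
$$x_1\le (q^2K)^{(2K+2)^{q-1}}.\tag{4}$$

**Canonical routes.** Each source has $q$ canonical routes. The $a$-th one goes from the current hub to the $a$-th segment of its group, follows the road to that segment's last node, takes the ramp, and repeats. Each ramp lowers the level, so the route has at most $q$ ramps.

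The successor map is injective, and no stage-1 group is a successor. Hence each segment is chosen by at most one canonical route. A road edge lies in at most $q$ segments, so *every edge lies on at most $q$ canonical routes*.

**Arbitrary routes.** A route *crosses* a zone if it enters the zone and then leaves by an edge that is not a ramp. The construction has the following property.

> (P) A route that reaches the first node of a non-bare level-$j$ segment enters the zones of that segment one after another. It either crosses all $P$ of them or leaves one by a level-$(j+1)$ ramp.

**Lemma 3.** *Let $Z$ be a level-$j$ zone with $j<q$. Suppose that a route starts at the hub of one of the $q^2$ groups forming stage 1 of $Z$, and has at most $K-2$ ramps. Then, before leaving $Z$, it crosses all $P$ zones of some level-$j$ segment of $Z$.*

*Proof.* The route first reaches the first node of a segment in stage 1. Suppose that it reaches the first node of a level-$j$ segment in stage $k<K$ and does not cross all its zones. By (P), it takes a level-$(j+1)$ ramp, and so reaches the first node of a level-$j$ segment in stage $k+1$. This cannot happen $K-1$ times. ∎

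**Lemma 4.** *If every source of the road network chooses a route with at most $K-2$ ramps, then some edge lies on $q$ routes.*

*Proof.* We find nested zones $Z_1\supset\dots\supset Z_q$, where $Z_j$ has level $j$. For each $j$, let $g_j$ be one of the $q^2$ players of stage 1 of $Z_j$. We ensure that the routes of $g_1,\dots,g_{j-1}$ contain the whole road inside $Z_j$.

Let $Z_1$ be the layout. Given $Z_j$ with $j<q$, Lemma 3 shows that $g_j$ crosses $P$ level-$(j+1)$ zones inside $Z_j$. Since $P>K-2$, it takes no ramp in one of them. Let that zone be $Z_{j+1}$.

Finally, $g_q$ uses the road edge of a bare segment of $Z_q$. This edge lies on all $q$ routes. ∎

*Proof of Theorem 2, part 1.* Put $K=q^2+1$. Give the ramps travel time $n$ and all other edges travel time one. Give all edges capacity $c$, a multiple of $q$, and every source $cqn$ evacuees. Since $M$ is linear in $c$, we can choose $c\ge\log_2(nM)$.

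Send $c/q$ evacuees per timestep along every canonical route for $qn$ timesteps. This is feasible and finishes by time $3qn$. Also $d_{\max}/c_{\min}=qn$, so $\beta\le3qn$.

By Lemma 4, a single-route plan has either a route with at least $q^2$ ramps or an edge used by at least $cq^2n$ evacuees. Hence $T_{wait}\ge q^2n\ge q\beta/3$.

By (4), $\log\log x_1=O(q\log q)$. There are at most $x_1$ sources, so we can take $q=\Omega(\lambda(N))$. ∎

**Corollary 2.** *For every fixed integer $C\ge1$, there are arbitrarily large acyclic single-sink networks, with unit demands and unit capacities, that have the following property. A feasible fractional flow exists on paths of length at most $L$. Yet every choice of one path per source with congestion at most $C$ contains a path of length $\Omega((\log n/\log\log n)^{1/C})\,L$.*

*Proof.* Take $q=C+1$, keep the travel times above, and let $K$ grow. Send $1/q$ along each canonical route, so that $L=(q+1)n$ suffices. Lemma 4 forces a path of length at least $(K-1)n$, and (4) gives $\log n=O(K^C\log K)$. ∎

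### C. Stronger Hardness Without Pauses

**Theorem 3.** *For some $\varepsilon>0$, it is NP-hard to approximate $T^*$ within $\varepsilon\lambda(n)$. This holds with one safe node, unit capacities, equal populations and travel times in $\{0,1\}$.*

We reduce from the following NP-complete problem [13]. Given a directed graph $H$ with distinct nodes $a_1,b_1,a_2,b_2$, decide whether it has edge-disjoint paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$.

**The lane network.** Take the layout of Section IV-B with $K=q^2+1$. Keep the hubs, their edges, the first and last nodes, and the ramps. Replace the road by one *lane* per segment, as follows.

For every level-$j$ segment $I$ and every $i<j$, create a copy $J(I,i)$ of $H$. We call it a *junction of index $i$*, and it belongs to the zones that contain $I$. The lane of $I$ visits, in order:

1. the first node of $I$;
2. the junctions $J(I,1),\dots,J(I,j-1)$, entering each at $a_2$ and leaving at $b_2$;
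3. the junctions $J(I',j)$ for all segments $I'$ strictly inside $I$, ordered by their first nodes, entering each at $a_1$ and leaving at $b_1$;
4. the last node of $I$.

Consecutive items are joined by single edges. Each junction thus has exactly two incoming and two outgoing edges. All capacities are one. Ramps have travel time one, and all other edges have travel time zero. Every source has $q$ evacuees.

A level-$j$ zone lies inside $j-1$ segments. The lane of each of these enters the zone once and leaves it once. The only other edges leaving the zone are its level-$j$ ramps.

Property (P) still holds. A route at the first node of a non-bare segment $I$ passes some of the junctions $J(I,\cdot)$. It is then on the lane of $I$ or of a segment containing $I$. All these lanes lead into the first zone of $I$, and from each zone of $I$ into the next. Hence Lemma 3 applies.

A *leg* of a route is a maximal ramp-free part, running from a hub to the last node of a segment. Its *time set* is the set of timesteps at which the player's evacuees travel along it. A leg takes zero time and has capacity one, so its time set has exactly $q$ elements.

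The first junction on a leg, if there is one, has index 1. After leaving an index-$i$ junction at $b_1$, the leg next meets an index-$i$ junction or the last node of a level-$i$ segment. After leaving at $b_2$, it next meets an index-$(i+1)$ junction or the last node of a level-$(i+1)$ segment. Two facts follow.

- **(L1)** A leg leaves junctions at $b_2$ at most $q-1$ times.
- **(L2)** A leg contained in a level-$j$ zone visits a junction of every index $1,\dots,j-1$. This is because it ends at a segment of level at least $j$.

A player is *straight* in a level-$j$ zone $Z$ if its route enters $Z$ from outside and leaves every junction it visits in $Z$ at $b_1$. For some $i<j$, the route then passes from $a_1$ to $b_1$ in every index-$i$ junction of $Z$. It does so within one leg, whose time set we call the player's time set in $Z$.

**Lemma 5.** *Suppose that $H$ does not have the two disjoint paths. In a feasible outcome, let player $g$ be straight in $Z$. Then its time set in $Z$ is disjoint from the time set of any other player's leg contained in $Z$.*

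*Proof.* By (L2), the other leg visits a junction that $g$ traverses from $a_1$ to $b_1$. Suppose that both players use this junction in the same timestep. Capacities are one, so the other player enters at $a_2$, leaves at $b_2$, and shares no edge with $g$. This gives the two disjoint paths in $H$, a contradiction. ∎

*Proof of Theorem 3.* Suppose that $H$ has the two paths. Let every player follow the lanes of the segments chosen by its first canonical route, using the two paths inside the junctions. No lane is used twice, so the routes are edge-disjoint. The segments chosen by one player are pairwise disjoint, so its route is simple. Releasing one evacuee per source in each timestep gives $T^*<2q$.

Suppose that $H$ does not have the two paths, and that a feasible outcome has completion time $T<q^2$. Then every route has at most $K-2$ ramps, and every edge lies on fewer than $q$ routes.

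For $j=1,\dots,q$, we find a level-$j$ zone $Z_j$ and players $g_1,\dots,g_{j-1}$ that are straight in $Z_j$, with pairwise disjoint time sets there. Start with the whole layout as $Z_1$.

Given $Z_j$, consider the $q^2$ players at the hubs of the groups forming its first stage. The $j-1$ lane edges leaving $Z_j$ carry fewer than $q^2$ routes in total. So one of these players, $g_j$, first leaves $Z_j$ by a ramp. All its legs up to that point are contained in $Z_j$. By Lemma 5, the time set of each of these legs avoids the time sets of $g_1,\dots,g_{j-1}$.

If $j<q$, Lemma 3 shows that $g_j$ crosses $P$ level-$(j+1)$ zones before leaving $Z_j$. By (L1), its whole route leaves junctions at $b_2$ at most $(K-2)(q-1)<P$ times. So $g_j$ is straight in one of these zones, which we take as $Z_{j+1}$. The earlier players are also straight in $Z_{j+1}$, with unchanged time sets. This completes the inductive step.

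For $j=q$, the first leg of $g_q$ supplies one more time set. We now have $q$ disjoint sets of size $q$ inside $\{0,\dots,T-1\}$, which contradicts $T<q^2$. Hence $T^*\ge q^2$.

Choose the largest $q$ for which the bound in (4) is at most the size of $H$. There are at most $qx_1$ junctions, so the reduction is polynomial. Its gap exceeds $q/2=\Omega(\lambda(n))$. ∎

By the same argument as before, Corollary 1 extends to $\rho=\varepsilon\lambda(n)$ when zero travel times are allowed.

## V. Conclusion

Unless $\mathrm P=\mathrm{NP}$, no constant amount of slack in the deadline makes a safe outcome of EGRES efficiently computable on all directed networks. Requiring one route per source is enough to cause this, even without confluence or unequal capacities. When pauses are allowed or capacities are at least logarithmic, the worst-case price of this requirement, relative to $\beta$, is $\Theta(\log\log N/\log\log\log N)$.

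This paper does not give a matching polynomial-time algorithm, since our upper bound uses a fixed-point argument. That bound also does not cover small capacities without pauses. Finally, we leave open whether the exponent $1/4$ in Theorem 1 can be raised to $1$.

## Appendix: Proof of Theorem 2, Part 2

We use three published results.

- **Unsplittable rounding [5].** Given a single-sink fractional flow, there is one path per source such that each edge carries at most its fractional load plus $d_{\max}$.
- **Packet scheduling [16].** Packets on simple paths, with unit capacities and unit travel times, can be delivered in time $O(\text{maximum edge load}+\text{maximum path length})$ if pauses are allowed.
- **The Gale–Nikaido–Debreu lemma [17].** Let $\Gamma$ be a bounded correspondence on the probability simplex, with closed graph and nonempty convex values. Suppose that $p\cdot x\le0$ whenever $x\in\Gamma(p)$. Then some $\Gamma(p)$ contains a vector $x\le0$.

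**Lemma 6.** *Let $m=\lceil2\log_2N\rceil$, and let $B,C\ge2$ be integers with $B^C>m$. There is one route per source such that every route has travel time at most $(3C+3)\beta$, and every edge $e$ carries $O(C+B^2)\beta c_e$ evacuees.*

*Proof.* Merge the safe nodes into one node $z$, and delete the nodes that cannot reach $z$. Put $u_e=2\beta c_e\ge d_{\max}$. An optimal split plan uses paths of travel time at most $\beta$, and puts load at most $u_e$ on $e$.

Sources with $d_i<d_{\max}/N$ have total population less than $d_{\max}$. Give them shortest routes and set them aside. The remaining total population $M'$ is at most $N^2d_i$ for every remaining source $i$.

*Step 1: tolls and budgets.* Let $p$ be a probability vector on the edge set $A$. Define positive tolls
$$y_e=\frac{M'(p_e+1/|A|)}{2u_e},\qquad\text{so that}\qquad\sum_eu_ey_e=M'.$$
Let $\pi_i$ be the least toll of a path from source $i$ to $z$ with travel time at most $\beta$. The split plan gives $\sum_id_i\pi_i\le M'$, so $\pi_i\le N^2$. Let $\sigma_i$ be the least nonnegative integer with $2^{\sigma_i}\ge\pi_i$. Then $\sigma_i\le m$ and $2^{\sigma_i}\le1+2\pi_i$.

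For an integer *budget* $\sigma\ge0$, put
$$\varphi_v(\sigma)=\min_{Q:\,v\to z}\left(\tau(Q)/\beta+2^{-\sigma}y(Q)\right).$$
This is continuous in $p$, and strictly decreasing in $\sigma$ for $v\ne z$. At source $i$ it is at most 2 for $\sigma=\sigma_i$.

*Step 2: a short menu at each node.* For $v\ne z$ with $\varphi_v(m)\le2$, let $s$ be the least budget with $\varphi_v(s)\le2$. Put $s_\ell=B^\ell\lceil s/B^\ell\rceil$ for $0\le\ell\le C$. Call $\ell<C$ *steep* if
$$\varphi_v(s_\ell)-\varphi_v(s_{\ell+1})\ge1/B.$$
At most $2B$ values of $\ell$ are steep. The *menu* of $v$ contains every $s_\ell$ and, for each steep $\ell$, all multiples of $B^\ell$ in $[s_\ell,s_{\ell+1}]$. It has at most $\kappa=C+1+2B^2$ elements.

Player $i$ walks from its source, starting with budget $\sigma_i$. At each node $v\ne z$, it rounds its budget down to the nearest menu element $\sigma$. It then takes the first edge $e=(v,w)$ of a path attaining $\varphi_v(\sigma)$, with ties broken in a fixed way. Thus
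$$\varphi_w(\sigma)\le\varphi_v(\sigma)-\tau_e/\beta-2^{-\sigma}y_e.\tag{5}$$
The value of $\varphi$ never exceeds 2 along the walk, so the rounding is always defined. By (5), no node repeats while the budget is fixed, so the walk reaches $z$ within $n(m+1)$ steps.

Also by (5), the toll paid at budget $\sigma$ is at most $2^{\sigma+1}$. The whole walk therefore has toll at most $4\cdot2^{\sigma_i}\le4+8\pi_i$. Let $f_e$ be the load of the walks on $e$, weighted by population. Then $\sum_ey_ef_e\le12M'$, and so
$$\sum_ep_ef_e/u_e\le24.\tag{6}$$

*Step 3: a potential.* Put $\eta(0)=0$. If $0<\sigma\le m$ has lowest nonzero base-$B$ digit $a$, in position $\ell$, put $\eta(\sigma)=3(C-\ell)+a/B$. We claim that rounding never increases
$$\Psi(v,\sigma)=\varphi_v(\sigma)+\eta(\sigma).$$

Suppose that $\sigma$ is rounded to $\sigma'<\sigma$. This raises $\varphi$ by at most 2. If $s=0$, then $\sigma'=0$ and $\eta$ falls by at least 3.

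Otherwise $s_\ell\le\sigma<s_{\ell+1}$ for some $\ell<C$, and $[s,\sigma]$ contains no multiple of $B^{\ell+1}$. The lowest nonzero digit of $\sigma'$ is then in position $\ell$. If $B^\ell$ does not divide $\sigma$, then $\eta$ falls by at least 2. If it does, then $\ell$ is not steep, because $\sigma$ is not on the menu. In that case $\varphi$ rises by less than $1/B$, while digit $\ell$ decreases and $\eta$ falls by at least $1/B$. This proves the claim.

Call $(v,\sigma)$ a *state* of a walk if the walk leaves $v$ with budget $\sigma$. Treat $z$ as one final state, with $\Psi=0$. We have shown:

> (S) All states have $0\le\Psi\le3C+3$, and a transition along $e$ lowers $\Psi$ by at least $\tau_e/\beta$.

*Step 4: a fixed point.* Only finitely many systems of walks, with their states, can occur. Let $\mathcal W(p)$ contain those produced at points arbitrarily close to $p$, including $p$ itself. Let $\Gamma(p)$ be the convex hull of their vectors $(f_e/u_e-24)_e$. By finiteness, $\mathcal W(p')\subseteq\mathcal W(p)$ for all $p'$ near $p$, so $\Gamma$ has closed graph.

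By continuity, (6) and (S) hold at $p$ for every system in $\mathcal W(p)$. The Gale–Nikaido–Debreu lemma gives a point $p$ and a mixture of systems in $\mathcal W(p)$ with load at most $24u_e$ on every edge.

This mixture uses at most $2\kappa$ states at each node $v$. Indeed, at $p$ the equality $\varphi_v(\sigma)=2$ holds for at most one $\sigma$. So $s$ takes at most two values near $p$, and each satisfies $\varphi_v(s)\le2$ at $p$. For either value, every $\ell$ that is steep sufficiently near $p$ is also steep at $p$.

*Step 5: rounding.* Form a network whose nodes include the states used by the mixture. For a state $(v,\sigma)$ and an edge $e=(v,w)$ used from it, add one copy of $e$ leading to a new node. Join that node to the states at $w$ that follow in these transitions. Give each player a new source, joined to its initial states.

The mixture is a fractional flow in this network, and we round it using [5]. By (S), every resulting path has travel time at most $(3C+3)\beta$. Each original edge has at most $2\kappa$ copies. Including the sources set aside, its load is at most $24u_e+(2\kappa+1)d_{\max}$. Project the paths to the original network and remove cycles. ∎

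*Proof of Theorem 2, part 2.* Take $B=\lceil\sqrt C\rceil$, with the least $C\ge2$ for which $B^C>m$. Then $C=O(\lambda(N))$. Lemma 6 gives routes with travel times at most $\gamma\beta$ and loads at most $\gamma\beta c_e$, where $\gamma=O(\lambda(N))$.

If pauses are allowed, replace each edge $e$ by $c_e$ parallel paths of $\tau_e$ unit edges. Spread its evacuees evenly among them and apply [16]. Any pause inside an original edge can be moved to that edge's head. Hence $T_{wait}=O(\gamma\beta)$.

If $c_{\min}\ge\log_2(nM)$, give each evacuee an independent uniform departure time among the first $\lceil6\gamma\beta\rceil$ timesteps. Fix an evacuee, its departure time, and an edge $e$ of its route. The number of other evacuees entering $e$ in the same timestep is a sum of independent indicators, with mean at most $c_e/6$. By the Chernoff bound, it reaches $c_e$ with probability at most $2^{-c_e}\le1/(nM)$. There are fewer than $nM$ evacuee–edge pairs, so some choice of departure times is feasible. Hence $T^*=O(\gamma\beta)$. ∎
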